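# Safety in Numbers by Change of Measure: A Short Proof for a Monitoring Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Inovan and Telatar gave a single-letter formula for the reward of a cheating player who hides among exponentially many regular players. We derive it from two changes of measure and one compactness argument. The proof treats all policies and all decision rules directly, with no minimax theorem, no symmetrization and no analysis of sequences of decision metrics. It also shows that the normalized reward converges and that the empirical divergence rule is asymptotically optimal. The formula fails in some degenerate cases that its original statement does not exclude, and we identify these exactly.**

***Index Terms*—Monitoring Problem, Change of Measure, Empirical Divergence, Strong Converse.**

## I. Monitoring Problem

The following game is due to Inovan and Telatar [1]. There are $M+1$ players and a random state $X\sim V_X$. One player cheats and the others are regular. The cheater's index $H$ is uniform on $\{0,\dots,M\}$ and independent of $X$. All alphabets are finite.

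Player $i$ receives an observation $Z[i]$ of the state, through the channel $V_{Z^{(c)}|X}$ if $i=H$ and through $V_{Z^{(r)}|X}$ otherwise. From this observation it chooses an action $Y[i]$. The regular players share a fixed policy. In [1] that policy maximizes their expected reward, a property we will not need. The cheater may use any randomized policy $f$.

Each action passes through a channel $V_{\tilde Y|Y}$, with output $\tilde Y[i]$. Given $(X,H)$, the triples $(Z[i],Y[i],\tilde Y[i])$ are independent. A monitor sees $(X,\tilde Y[0],\dots,\tilde Y[M])$ and accuses a player $\hat H$, using a possibly randomized decision rule. We write $Z,Y,\tilde Y$, without a player index, for the cheater's variables.

**Definition 1.** *For a real-valued reward function $R$, the value of the game is*

$$\max_f\min_{\hat H}\ \mathbb E\big[\mathbb 1\{\hat H\ne H\}\,R(X,Y)\big]. \tag{1}$$

Theorem 1 of [1] evaluates (1) asymptotically when the variables are blocks of length $n$ and $M$ grows exponentially in $n$. This note contributes the following:

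- We give a short proof of that theorem (Theorem 1 below). The lower bound comes from Proposition 1, which holds for every decision rule. The upper bound comes from Propositions 2 and 3, which hold for every policy.
- The theorem needs two nondegeneracy conditions that are not stated in [1]. Proposition 4, which is not used in the proof of Theorem 1, treats the cases where they fail. For every positive growth rate of $M$, the formula of [1] is thereby proved whenever it is true.

## II. Related Works

The model, the formula and the optimality of the empirical divergence rule all come from [1]. The proof there reduces the monitor to metric-based rules and then symmetrizes both sides of the game. It next establishes a detection threshold for an arbitrary sequence of metrics, using limits of their level sets. Finally it bounds the reward through closures and interiors of these limits and compares the bounds across metrics. We use none of these steps. We know of no other proof, although we could not consult the text of Inovan's thesis [2], which also treats monitoring problems.

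Our tools are classical. Proposition 1 is the change-of-measure argument behind the strong converse for channel coding [3], [4], with $H$ in the role of the message. Proposition 2 bounds the probability of a type uniformly over all strategies, an idea that Csiszár and Körner used for channels with feedback [5]. The empirical divergence statistic is Hoeffding's [6], and it appears in adversarial detection games in [7], [8].

When the unusual sequence is i.i.d. and not strategic, locating it is the outlier problem of [9]. Wang [10] tests the distribution of an i.i.d. outlier among exponentially many sequences. The union bound in part (a) of our Proposition 3 also appears there.

## III. One Shot Case

The lower bound does not require us to find the best decision rule. It is enough to compare the game with one in which nobody cheats.

**Proposition 1.** *Fix a policy $f$. Let $P$ be the law of $(X,\tilde Y)$ for the cheater, and let $Q$ be the corresponding law for a regular player. For every decision rule and every $\lambda>0$,*

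$$\Pr(\hat H=H)\le \Pr\big(P(X,\tilde Y)>\lambda\,Q(X,\tilde Y)\big)+\frac{\lambda}{M+1}. \tag{2}$$

*Proof.* See appendix A. □

## IV. Memoryless Channels and Product Distributions

We now pass to the product regime of [1]. Every variable becomes an $n$-vector, the state is i.i.d., and the channels are memoryless. There are $M=\lfloor e^{nK}\rfloor$ regular players, where $K>0$. They act letter by letter, so for each of them $(\underline X,\underline{\tilde Y}[i])$ has law $Q^{\otimes n}$, where $Q=V_{X,\tilde Y^{(r)}}$. The cheater's policy $f(\underline y|\underline z)$ is an arbitrary channel on blocks. Put

$$\bar R=\frac1n\sum_{j=1}^nR(X_j,Y_j),\qquad J_n(f,\hat H)=\mathbb E\big[\mathbb 1\{\hat H\neq H\}\bar R\big],\qquad J_n=\max_f\min_{\hat H}J_n(f,\hat H). \tag{3}$$

A single-letter channel $W(y|z)$ defines the distribution

$$P_W(x,z,y,\tilde y)=V_{X,Z^{(c)}}(x,z)\,W(y|z)\,V_{\tilde Y|Y}(\tilde y|y). \tag{4}$$

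Let $Q_W$ be its $(X,\tilde Y)$-marginal, which is $V_{X,\tilde Y^{(c)}}$ in the notation of [1], and let $r(W)=\mathbb E_{P_W}[R(X,Y)]$. Define

$$v(K)=\max_{W:\ D(Q_W\|Q)\le K}r(W),\qquad K_0=\min_W D(Q_W\|Q), \tag{5}$$

with $v(K)=-\infty$ for $K<K_0$. The formula of [1] is $\limsup_n J_n=v(K)$.

We use the weak law of large numbers and three textbook facts [11]. First, divergence is convex and jointly lower semicontinuous, so the extrema in (5) are attained. Second, with $d=|\mathcal X||\mathcal Z||\mathcal Y||\tilde{\mathcal Y}|$, sequences of $n$ quadruples have at most $(n+1)^d$ types (empirical distributions). Third, for every type $\sigma$,

$$Q^{\otimes n}(\text{sequences of type }\sigma)\le e^{-nD(\sigma\|Q)}. \tag{6}$$

The cheater's letters need not be i.i.d., but they obey a bound of the same form. Let $T$ be the type of $(\underline X,\underline Z,\underline Y,\underline{\tilde Y})$. Conditional distributions given a null event may be chosen arbitrarily.

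**Proposition 2.** *For every policy $f$ and every type $\tau$, the channel $W=\tau_{Y|Z}$ satisfies*

$$\Pr(T=\tau)\le e^{-nD(\tau\|P_W)}. \tag{7}$$

*Proof.* See appendix B. □

Let $\sigma_i$ be the type of $(\underline X,\underline{\tilde Y}[i])$, and let $D_i=D(\sigma_i\|Q)$. The *empirical divergence rule* $\hat H^{ed}$ accuses a player with the largest $D_i$, breaking ties arbitrarily. The next proposition shows that this rule exposes a cheater who earns noticeably more than $v(K)$.

**Proposition 3.** *For every real $a>v(K)$ there is a $\delta>0$ with the following property. For all $n$ and all $f$, outside an event of probability at most $2(n+1)^de^{-n\delta}$,*

- *(a) every regular player has $D_i<K+\delta$, and*
- *(b) if $\bar R\ge a$, then $D_H\ge K+\delta$.*

*Proof.* See appendix C. □

**Theorem 1.** *If $K>K_0$ and $v(K)\ge0$, then*

$$\lim_{n\to\infty}J_n=v(K). \tag{8}$$

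*The quantities $\min_{\hat H}\max_fJ_n(f,\hat H)$ and $\max_f J_n(f,\hat H^{ed})$ have the same limit.*

*Proof.* Let $\rho=\max|R|$. Since

$$J_n\le\min_{\hat H}\max_fJ_n(f,\hat H)\le\max_fJ_n(f,\hat H^{ed}),$$

it suffices to bound the last term from above and the first from below.

*Upper bound.* Take $a>v(K)$, so that $a>0$. When (a) and (b) hold, either $\bar R<a$ or $\hat H^{ed}=H$. In both cases the cheater collects at most $a$. Hence

$$\max_fJ_n(f,\hat H^{ed})\le a+2\rho(n+1)^de^{-n\delta}. \tag{9}$$

Let $n\to\infty$ and then $a\downarrow v(K)$.

*Lower bound.* Take $W$ and $\gamma$ with $D(Q_W\|Q)<\gamma<K$, and let $f=W^{\otimes n}$. Apply Proposition 1 to blocks with $\lambda=e^{n\gamma}$. For every decision rule,

$$\Pr(\hat H=H)\le\Pr\Big(\frac1n\sum_{j=1}^n\log\frac{Q_W(X_j,\tilde Y_j)}{Q(X_j,\tilde Y_j)}>\gamma\Big)+e^{-n(K-\gamma)}.$$

The right side does not depend on the rule. It tends to $0$, because the summands are i.i.d. with mean $D(Q_W\|Q)$. Since $J_n(f,\hat H)\ge r(W)-\rho\Pr(\hat H=H)$, we obtain $\liminf_n J_n\ge r(W)$.

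Now let $W^*$ attain $v(K)$ and let $W_0$ attain $K_0$. For $0<t\le 1$, the channel $W=(1-t)W^*+tW_0$ has $D(Q_W\|Q)<K$ by convexity. As $t\downarrow0$, its reward $r(W)$ tends to $v(K)$. □

*Remark:* Suppose that $R\ge0$ and that the regular channel is a degraded version of the cheater's, as in the example of [1]. The cheater can then imitate a regular player, so $K_0=0$. Both conditions of Theorem 1 then hold for every $K>0$.

## V. Coin Guessing Games and Degenerate Cases

In the coin guessing game of [1], $X$ is a fair bit and a correct guess earns one point. The cheater, the regular players and the monitor have binary symmetric channels with crossover probabilities $p_c$, $p_r$ and $p_m$, where $p_c<p_r\le 1/2$. By the remark above, Theorem 1 covers this game. Two variants show where its conditions come from. We write $d_2$ for the binary divergence.

*Negative rewards.* Take $p_c=0.1$, $p_r=0.2$, $p_m=0$ and $R=\mathbb 1\{X=Y\}-0.85$. Let $0<K<d_2(0.15\|0.2)$. By data processing, every feasible $W$ errs with probability above $0.15$, so $v(K)<0$. Yet the policy $\underline Y=\underline Z$ makes $\bar R$ tend to $0.05$, and being caught pays $0$. Thus $\liminf_n J_n\ge0$, and the formula fails.

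*An advantage that does not permit imitation.* Let $X$ consist of two independent fair bits, with one point for each bit guessed. Regular players see only the first bit, through a binary symmetric channel with $0<p<1/2$. The cheater sees only the second bit, without noise. The monitor sees $X$ and the guesses of the first bit. The cheater has an advantage in the sense of [1], since $3/2>3/2-p$. However, its guess of the first bit is independent of that bit. This gives $K_0=d_2(1/2\|p)>0$ and $v(K_0)=3/2$. By part (ii) below, the formula fails at $K=K_0$.

The following proposition covers every $K>0$ that Theorem 1 leaves out. Let $r^*=\max_Wr(W)$.

**Proposition 4.**

- *(i) If $v(K)\le0$, which includes the case $K<K_0$, then $J_n\to\min\{0,r^*\}$.*
- *(ii) If $v(K)>0$ and $K=K_0$, then $\limsup_n J_n<v(K)$.*

*Proof.* See appendix D. □

Outside Theorem 1, the formula of [1] therefore holds exactly when $v(K)=\min\{0,r^*\}$, and in that case part (i) proves it.

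The standing assumption $K>0$ is also needed. At $K=0$ there are only two players. If $R\equiv1$ and $K_0=0$, a random accusation gives $J_n\le1/2$, whereas $v(0)=1$.

## VI. Conclusion

The trade-off of [1] follows from two observations. A memoryless cheater whose divergence is below $K$ cannot be located by any rule. Under any policy, a type that is far from all the memoryless laws $P_W$ is exponentially unlikely. Neither observation requires knowledge of the optimal strategies at finite $n$. At the boundary rate $K=K_0$ with $v(K_0)>0$, the reward stays strictly below the formula, and we have not determined its exact value.

## Appendix

### A. Proof of Proposition 1

Let $B=\{(x,\tilde y):P(x,\tilde y)>\lambda Q(x,\tilde y)\}$, and let $\mathbb Q$ denote probability when all $M+1$ players are regular. Given $H=i$, the monitor's data have probability

$$P(x,\tilde y[i])\prod_{k\ne i}Q(\tilde y[k]\,|\,x).$$

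Under $\mathbb Q$, the only change is that the first factor becomes $Q(x,\tilde y[i])$. Splitting on whether $(x,\tilde y[i])\in B$ gives

$$\Pr(\hat H=i\mid H=i)\le P(B)+\lambda\,\mathbb Q(\hat H=i).$$

Average over $i$ and use $\sum_i\mathbb Q(\hat H=i)=1$. □

### B. Proof of Proposition 2

Write $s_j=(x_j,z_j,y_j,\tilde y_j)$. We compare the law $p$ of the cheater's sequence with an auxiliary law $\mu$ that uses the same policy:

$$\begin{aligned}
p(\underline s)&=f(\underline y|\underline z)\prod_{j=1}^nV_{X,Z^{(c)}}(x_j,z_j)\,V_{\tilde Y|Y}(\tilde y_j|y_j),\\
\mu(\underline s)&=f(\underline y|\underline z)\prod_{j=1}^n\tau(z_j)\,\tau(x_j,\tilde y_j|z_j,y_j).
\end{aligned}$$

Summing over $(\underline x,\underline{\tilde y})$, then $\underline y$, then $\underline z$ shows that $\mu$ has total mass $1$.

Let $\underline s$ have type $\tau$. Multiplying the $j$-th factors of the two products by $W(y_j|z_j)=\tau(y_j|z_j)>0$ turns them into $P_W(s_j)$ and $\tau(s_j)$. Therefore

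$$p(\underline s)=\mu(\underline s)\prod_{j=1}^n\frac{P_W(s_j)}{\tau(s_j)}=\mu(\underline s)\,e^{-nD(\tau\|P_W)}.$$

Summing over the sequences of type $\tau$ gives (7). □

### C. Proof of Proposition 3

Consider the compact set of pairs $(\tau,W)$, where $\tau$ is any distribution on quadruples with $\mathbb E_\tau[R]\ge a$ and $W$ is any channel. On this set define

$$F(\tau,W)=\max\big\{D(\tau\|P_W),\ D(\tau_{X,\tilde Y}\|Q)-K\big\}.$$

If $F(\tau,W)\le0$, then $\tau=P_W$ and $W$ is feasible in (5). This would give $a\le r(W)\le v(K)$, a contradiction. So $F$ is positive. It is also lower semicontinuous, so $F\ge\delta$ on the whole set for some $\delta>0$. If the set is empty, any $\delta>0$ will do.

By (6) and a union bound over players and types, (a) fails with probability at most

$$M(n+1)^de^{-n(K+\delta)}\le(n+1)^de^{-n\delta}.$$

If (b) fails, then $T$ is a type $\tau$ with $\mathbb E_\tau[R]\ge a$ and $D(\tau_{X,\tilde Y}\|Q)-K<\delta$. Since $F\ge\delta$, such a type has $D(\tau\|P_W)\ge\delta$ for every $W$. By Proposition 2, its probability is at most $e^{-n\delta}$. Hence (b) also fails with probability at most $(n+1)^de^{-n\delta}$. □

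### D. Proof of Proposition 4

This appendix concerns only the degenerate cases. Discard the letters $z$ of probability zero. Under any policy, given $(\underline Z,\underline Y)$, the pairs $U_j=(X_j,\tilde Y_j)$ are independent with laws $\nu_{Z_j,Y_j}$, where

$$\nu_{z,y}(x,\tilde y)=V_{X|Z^{(c)}}(x|z)\,V_{\tilde Y|Y}(\tilde y|y).$$

*Part (i).* Let $r(W)=r^*$. Against every rule, the policy $W^{\otimes n}$ earns at least $\mathbb E[\min\{0,\bar R\}]$. This tends to $\min\{0,r^*\}$ by the law of large numbers.

In the other direction, the derivation of (9) applies to every $a>0$, so $\limsup_n J_n\le0$. Conditioning on $(\underline Z,\underline Y)$ shows that every policy has

$$\mathbb E[\bar R]\le\sum_z\max_y\sum_xV_{X,Z^{(c)}}(x,z)R(x,y)=r^*.$$

A uniformly random accusation therefore gives $J_n\le\frac{M}{M+1}r^*$, which tends to $r^*$.

*Part (ii).* We first construct a rule that catches the cheater with probability bounded away from zero, whatever the policy. We need the following standard fact.

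(∗) *For each finite family of finitely supported laws on $\mathbb R$, there is a $c\in(0,1]$ such that every sum of independent variables with laws in the family is at least its mean with probability at least $c$.*

To prove it, center the variables and choose $C\ge3$ with $\mathbb E\xi^4\le C(\mathbb E\xi^2)^2$ throughout the family. Expanding the centered sum $S$ gives $\mathbb ES^4\le C(\mathbb ES^2)^2$. If $S=0$ almost surely, there is nothing to prove. Otherwise, Hölder's inequality $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$ and the Cauchy–Schwarz inequality give

$$\mathbb ES^2\le C(\mathbb E|S|)^2=4C(\mathbb ES^+)^2\le4C\,\mathbb E[S^2]\Pr(S>0).$$

So $c=1/(4C)$ works.

Let $W_0$ attain $K_0=K$, and put $P^*=Q_{W_0}$ and $g=\log(P^*/Q)$. As in [13], we test with the likelihood ratio of this closest point. The Pythagorean inequality [12], [11, Theorem 11.6.1] states that if $P^*$ minimizes $D(\cdot\|Q)$ over a closed convex set, with finite minimum, then every $P$ in that set satisfies

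$$D(P\|Q)\ge D(P\|P^*)+D(P^*\|Q). \tag{10}$$

We apply it to the set of all $Q_W$.

Call $(z,y)$ *safe* if $\nu_{z,y}\ll Q$. Then $D(Q_W\|Q)$ is finite exactly when $W$ uses only safe pairs. For such $W$, (10) shows that $g$ is finite on the support of $Q_W$ and that $\mathbb E_{Q_W}[g]\ge K$. Since $K_0$ is finite, every $z$ belongs to a safe pair, and every safe pair is used by some such $W$. Thus

$$\phi(z)=\min_{y:\ (z,y)\text{ safe}}\mathbb E_{\nu_{z,y}}[g]$$

is finite. The channel that selects a minimizing $y$ for each $z$ shows that $\mathbb E[\phi(Z_j)]\ge K$.

Flag player $i$ if

$$Q^{\otimes n}(\underline X,\underline{\tilde Y}[i])\le e^{-nK}(P^*)^{\otimes n}(\underline X,\underline{\tilde Y}[i]).$$

A regular player is flagged with probability at most $e^{-nK}$. So the number $N$ of flagged regular players has $\mathbb E[N]\le1$.

Take $c$ from (∗) for the law of $\phi(Z_j)$ together with the laws of $g$ under the safe $\nu_{z,y}$. Decrease $c$, if necessary, so that $\nu_{z,y}(\{u:Q(u)=0\})\ge c$ for every unsafe pair. With probability at least $c$, we have $\sum_j\phi(Z_j)\ge nK$. Condition on such a $\underline Z$ and on $\underline Y$.

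- If some $(Z_j,Y_j)$ is unsafe, then $Q(U_j)=0$ with probability at least $c$.
- If all pairs are safe, then $\sum_jg(U_j)$ has mean at least $nK$. By (∗), it is at least $nK$ with probability at least $c$.

Either outcome flags the cheater, who is therefore flagged with probability at least $c^2$. Markov's inequality gives $\Pr(N\ge2/c^2)\le c^2/2$. Let $\hat H_0$ be a uniformly chosen flagged player, or player $0$ if nobody is flagged. For all $n$ and $f$,

$$\Pr(\hat H_0=H)\ge\eta:=\frac{c^2/2}{1+2/c^2}>0.$$

Finally, take $a>v(K)$ and the corresponding $\delta$ from Proposition 3. Let $\hat H$ accuse a player with $D_i\ge K+\delta$ if there is one, and let $\hat H=\hat H_0$ otherwise. When (a) and (b) hold, the cheater escapes only if $\bar R<a$ and $\hat H_0\ne H$. Hence

$$J_n\le(1-\eta)a+2\rho(n+1)^de^{-n\delta}.$$

Since $\eta$ does not depend on $a$, we conclude that $\limsup_nJ_n\le(1-\eta)\,v(K)<v(K)$. □
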